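# The complexity of estimating the bit error rate of ML sequence detection in ISI channels with Gauss-Markov noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The bit error rate (BER) $P_b$ of a Viterbi detector is usually assessed by a union bound or by simulation. The bound can be far from the true value, and the cost of plain simulation grows like $1/P_b$. We study the cost of computing $P_b$ itself, to a prescribed relative error $\delta$ and at any SNR, for inter-symbol interference (ISI) channels with data dependent Gauss-Markov noise.

For a fixed noise filter, $M$ trellis states and block length $N$, we give a randomized algorithm whose expected cost is polynomial in $M$, $N$, $1/\delta$ and $\ln(1/P_b)$. If the noise variance is also fixed, the cost can be made independent of the SNR. If the variance depends on the data, the factor $\ln(1/P_b)$ cannot be removed unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For a data dependent filter of order $L$, we obtain a polynomial of degree $O(L)$ in the same parameters and a bound on the channel amplitudes. Under the randomized exponential time hypothesis, the degree cannot be $o(L)$.

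## I. Introduction

In recording channels, both the strength and the correlation of the noise vary with the written pattern. Kavčić and Moura [1] described such noise by an autoregression whose filter and variance depend on the data. They showed that maximum likelihood (ML) detection is still performed by the Viterbi algorithm, as it is for white noise [2]. Storage systems operate at error rates that are hard to reach by simulation, so a designer needs some other way to evaluate the detector.

The classical method sums a union bound over a flowgraph [2], [3]. For channels without symmetry, the flowgraph is Biglieri's pairwise state diagram [4], whose nodes consist of a correct state and a competing state. Kumar, Ramamoorthy and Salapaka [5] applied it to Gauss-Markov noise with a data dependent variance and a fixed filter, and asked whether data dependent filters can also be treated. A union bound, however, counts a noise realization once for every competitor that it favors. It can therefore exceed the true value by a factor exponential in the block length.

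Importance sampling of error events [6] is a well-known alternative. The general guarantee for sampling a union of events [7] involves the ratio of the union bound to the true probability, so it has the same weakness. The closest algorithmic precedent for our work is the approximate counting of words accepted by a nondeterministic automaton, due to Arenas, Croquevielle, Jayaram and Riveros [8] and developed in [9]–[11]. With finite outputs and integer metrics, an automaton can guess a competitor and track its metric. This gives a frame error estimate at a cost polynomial in the range of the metric. Our estimator works directly with real metrics and uses only their order. We know of no earlier analysis of the cost of estimating the BER, to a given relative error, that covers these channels at every SNR.

*Main Contributions:* We use the pairwise state diagram to allocate samples. Simulated prefixes are ranked separately for each pair of states, and are then resampled according to these ranks. The resulting estimator is unbiased, and its variance is controlled for every trellis and every additive metric (Theorem 1). For $M$ states, block length $N$ and relative error $\delta$, we obtain the following.

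1. **Fixed filter.** For every channel in the class of [5], the BER can be estimated at expected cost $O(N^4M^4\delta^{-2}\ln^2(e/P_b))$ (Theorem 2). Nothing is assumed about the SNR, the minimum distance or the convergence of a union bound. For the steady-state BER, a depth at which survivors merge with probability at least $1/2$ takes the place of $N$, with extra logarithmic factors (Theorem 3).
2. **Dependence on the SNR.** If the variance is also fixed, the cost is $O(N^6M^4\delta^{-4})$ at every SNR (Theorem 4). With two possible variances, estimation is NP-hard when the SNR is written in binary (Theorem 6).
3. **Data dependent filter.** For the full model of [1], with amplitudes bounded by $A$, the cost is $\delta^{-2}M^5\big(NA\ln\frac{e}{\delta P_b}\big)^{O(L)}$, where $L$ is the filter order (Theorem 5). The exponent cannot be $o(L)$ under the randomized exponential time hypothesis (Theorem 7).

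Three ingredients are borrowed. Sampling in proportion to the largest possible contribution is the sensitivity sampling of Langberg and Schulman [12]. Successive records underlie nested sampling and the last particle method [13], [14]. The martingale decomposition of the variance is standard for particle methods [15].

Section II fixes the model. Section III constructs the estimator and proves the upper bounds on the cost, and Section IV proves the lower bounds. Section V concludes. Finite precision is treated in the Appendix.

## II. Channel Model and Viterbi Detector

We write $z_i^j=[z_i\dots z_j]^T$, $\mu f=\int f\,d\mu$, and $Q$ for the Gaussian tail function. For $0<\delta<1$, a *$\delta$-estimate* of $p$ is a random number that lies in $[(1-\delta)p,(1+\delta)p]$ with probability at least $3/4$. Taking medians raises this probability as usual.

Costs count real arithmetic operations, comparisons, uniform random draws, and evaluations of $\exp$, $\ln$, $Q$ and $Q^{-1}$. The Appendix shows that for rational channel parameters, Theorems 2–5 also hold for bit operations, with polynomial overhead. The lower bounds concern bit operations. Estimates are returned in floating point.

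### A. Channel Model

The channel output is
$$z_k=y(a_{k-I}^k)+n_k,\qquad n_k=\bar b(a_{k-I}^k)^Tn_{k-L}^{k-1}+\sigma(a_{k-I}^k)\,w_k .$$
The $w_k$ are independent standard Gaussian variables. The tables $y$, $\bar b$ and $\sigma>0$ are arbitrary functions of the *pattern* $a_{k-I}^k$. The filter is *fixed* if $\bar b$ does not depend on the pattern.

Put $\ell=I+L\ge1$ and $M=2^\ell$. In a block of length $N>\ell$, the bits $a_1,\dots,a_{N-\ell}$ are independent and uniform, and all other bits are zero. We take $n_k=0$ for $k\le0$. The detector observes $\bar z=z_1^N$.

### B. Viterbi Detector

The state is $S_k=a_{k-\ell+1}^k$ and the branch is $\beta_k=a_{k-\ell}^k$. Substituting $n=z-y$ gives
$$z_k=m(\beta_k)+\bar b(\beta_k)^Tz_{k-L}^{k-1}+\sigma(\beta_k)w_k, \tag{1}$$
where $m(\beta_k)$ is the current value of $y$ minus the filter applied to its previous $L$ values. Hence $\ln f(\bar z|\bar a)$ is a sum of branch metrics. For a fixed filter, the detector needs only
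$$u_k=z_k-\bar b^Tz_{k-L}^{k-1}=m(\beta_k)+\sigma(\beta_k)w_k. \tag{2}$$

The decision $\hat a$ maximizes the likelihood, with ties broken lexicographically. Let $\theta(\bar a,\bar a')$ be the fraction of the $N-\ell$ data bits in which two blocks differ. The frame error probability $P_F=P(\hat a\ne\bar a)$ and the BER $P_b=E\,\theta(\bar a,\hat a)$ satisfy
$$P_F/N\le P_b\le P_F. \tag{3}$$

The *overlap* of two blocks is $\int\min\{f(\bar z|\bar a),f(\bar z|\bar a')\}\,d\bar z$. Let $\Omega>0$ be the largest overlap of distinct blocks. Every decision is wrong for at least one block of a given pair, and every pairwise error probability is at most $\Omega$. Therefore
$$2^{-N}\Omega\le P_F\le2^N\Omega. \tag{4}$$

## III. Estimation of the BER

### A. Pairwise Ranks

We first work in a more general setting. A *trellis system* consists of a trellis with at most $M$ states per level and a random sequence $X_0,(X_1,U_1),\dots,(X_N,U_N)$ with these properties.

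- $X_k$ takes at most $J$ values and determines the transmitted state $S_k$. The variable $U_k$ contains the transmitted branch and the observation at step $k$.
- The law of $(X_k,U_k)$ given the past depends only on $k$ and $X_{k-1}$.
- Each branch $\beta$ at step $k$ has a real metric $\gamma_k(\beta,X_{k-1},U_k)$, and metrics add along paths.

The channel (2) is such a system, with $X_k=S_k$ and $U_k=(\beta_k,u_k)$.

A *competitor* is a path from $S_0$ that differs from the transmitted path. For $\eta\ge0$, let $\mathcal E_\eta$ be the event that some competitor of length $N$ ends in $S_N$ and has metric at least that of the transmitted path minus $\eta$.

Consider a prefix $\xi=(X_0,\dots,X_k,U_k)$. Its *margin* $\lambda_j(\xi)$ is the largest metric of a competitor of length $k$ ending in state $j$, minus the transmitted metric. It is $-\infty$ if there is no such competitor. Given a finite measure $\nu$ on prefixes of length $k$ and a number $\tau\in(0,1)$, define
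$$T_j(\xi)=\nu\{\xi':X_k(\xi')=X_k(\xi),\ \lambda_j(\xi')\ge\lambda_j(\xi)\},\qquad h(\xi)=\sum_j\frac1{T_j(\xi)+\tau}.$$
Thus $T_j(\xi)$ is the weighted rank of $\xi$ at the pair of states $(X_k,j)$.

An ideal sampler would favor prefixes for which $F_k(\xi)=P(\mathcal E_\eta|\xi)$ is large. This function is unknown, but the ranks dominate it.

**Lemma 1.** For every prefix $\xi$, we have $F_k(\xi)\le h(\xi)\,(\nu F_k+\tau)$.

*Proof.* Let $\omega$ be a continuation with $\xi\omega\in\mathcal E_\eta$. Choose a competitor that witnesses this event, and let $j$ be its state at time $k$. Take any $\xi'$ counted in $T_j(\xi)$. The metrics after time $k$ are the same for $\xi\omega$ and $\xi'\omega$.

If the witness differs from the transmitted path in its first $k$ branches, replace these branches by a path attaining $\lambda_j(\xi')$. Otherwise replace them by the transmitted path of $\xi'$. In both cases the result is a competitor whose metric, relative to the transmitted one, is no smaller. Hence $\xi'\omega\in\mathcal E_\eta$, and so
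$$\int_{X_k(\xi')=X_k(\xi)}1_{\mathcal E_\eta}(\xi'\omega)\,\nu(d\xi')\ \ge\ 1_{\mathcal E_\eta}(\xi\omega)\min_jT_j(\xi).$$
The law of $\omega$ depends only on $X_k$. Averaging over $\omega$ gives $\nu F_k\ge F_k(\xi)\min_jT_j(\xi)$. Now add $\tau\ge\tau F_k(\xi)$ and use $1/(\min_jT_j+\tau)\le h$. ∎

### B. Sampling by Records

Let $\pi$ be a finite measure of mass $W$, let $\lambda$ be a function with values in $[-\infty,\infty)$, and put $T(\xi)=\pi\{\lambda\ge\lambda(\xi)\}$. A *record run* starts with $\mathcal A$ equal to the whole space and repeats the following step. With probability $\tau/(\pi(\mathcal A)+\tau)$ it stops. Otherwise it outputs a point $\xi$ drawn from $\pi$ conditioned on $\mathcal A$, and replaces $\mathcal A$ by $\{\lambda>\lambda(\xi)\}$. Write $\Sigma f$ for the sum of $f$ over the outputs.

**Lemma 2.** For bounded $f,f'\ge0$,
$$E\,\Sigma f=\int\frac{f\,d\pi}{T+\tau},\qquad \operatorname{Cov}(\Sigma f,\Sigma f')\le\int\frac{ff'\,d\pi}{T+\tau},\qquad E\,\Sigma1\le\ln(1+W/\tau).$$

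*Proof.* Adjoin a point $*$ with mass $\tau$ and $\lambda(*)=+\infty$, and draw an i.i.d. sequence from the normalized measure. The outputs have the law of the strict records of $\lambda$ in this sequence, excluding $*$.

A draw $\xi$ is a record if all earlier draws have smaller $\lambda$. Each earlier draw does so with probability $1-(T(\xi)+\tau)/(W+\tau)$. Summing the geometric series over the position of the draw proves the first formula.

For two records $\xi,\xi'$ with $\lambda(\xi)<\lambda(\xi')$, sum separately over the number of draws before $\xi$ and the number between $\xi$ and $\xi'$. This gives the intensity
$$\frac{\pi(d\xi)}{T(\xi)+\tau}\cdot\frac{\pi(d\xi')}{T(\xi')+\tau}.$$
Distinct records never have equal values. The off-diagonal terms of $E[\Sigma f\,\Sigma f']$ therefore total at most $E\Sigma f\cdot E\Sigma f'$, which proves the second formula.

Finally, $\pi\{T\le t\}\le t$ for all $t\ge0$. Hence $\int d\pi/(T+\tau)\le\int_0^Wdt/(t+\tau)$. ∎

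### C. The Estimator

A *score* is a function $g$ of the whole sequence with $0\le g\le1_{\mathcal E_\eta}$. Let $\mu_0$ be the law of $X_0$. For $k=1,\dots,N$, proceed as follows.

1. Let $\nu_k$ be the measure obtained by extending $\mu_{k-1}$ with the exact law of step $k$. Define $T_j$ and $h$ from $\nu_k$.
2. For every pair $(i,j)$, perform $N$ independent record runs, with $\pi$ the restriction of $\nu_k$ to $\{X_k=i\}$ and $\lambda=\lambda_j$.
3. Give each output $\xi$ the weight $1/(Nh(\xi))$. Let $\mu_k$ be the resulting weighted sum of point masses.

Return $Y=\mu_Ng$. We call the atoms of $\mu_k$ *particles*, and we write $\Lambda=\ln(e/\tau)$.

Call a system *Gaussian* if it meets the following conditions. At most two branches enter, and at most two leave, each state. A step chooses the transmitted branch and draws one Gaussian sample. The metrics have degree at most two in that sample. Given $X_{k-1}$ and the branch, each value of $X_k$ corresponds to an interval of sample values.

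**Theorem 1.** For every trellis system and every score,
$$EY=Eg,\qquad \operatorname{Var}Y\le2\,Eg\,\big(P(\mathcal E_\eta)+\tau\big). \tag{5}$$
Each $\mu_k$ has $O(JMN\Lambda)$ particles on average. If the system is Gaussian and $g$ can be evaluated at cost $O(N^2M)$, the expected cost is $O(N^3M^3J^2\Lambda^2)$. If also $X_k=S_k$, it is $O(N^3M^4\Lambda^2)$.

*Proof.* Condition on the first $k-1$ steps of the algorithm. Summing Lemma 2 over the independent runs gives
$$E\,\mu_kf=\nu_kf,\qquad\operatorname{Cov}(\mu_kf,\mu_kf')\le\frac1N\,\nu_k(ff'/h). \tag{6}$$
Let $g_k(\xi)=E[g|\xi]\le F_k(\xi)$. By (6), $G_k=\mu_kg_k$ and $H_k=\mu_kF_k+\tau$ are martingales. They start at $Eg$ and $P(\mathcal E_\eta)+\tau$, and $G_N=Y$.

By (6) and Lemma 1, the conditional variance of $G_k$ and its conditional covariance with $H_k$ are both at most
$$\frac1N\,\nu_k(g_kF_k/h)\le\frac1N\,G_{k-1}H_{k-1}.$$
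The covariance bound gives $E[G_kH_k]\le(1+1/N)^kG_0H_0$. Summing the conditional variances then gives $\operatorname{Var}Y\le((1+1/N)^N-1)G_0H_0$, which proves (5).

The mass $W_k$ of $\nu_k$ has mean one, and $\ln(1+W_k/\tau)\le\ln(1/\tau)+\sqrt{W_k}$. By Lemma 2, the number of outputs of one run has second moment at most $2\Lambda^2$. The number $K_{k,i}$ of particles with $X_k=i$ therefore satisfies
$$(EK_{k,i}^2)^{1/2}\le\sqrt2\,NM\Lambda. \tag{7}$$

Now let the system be Gaussian. Each particle stores its last step, its $M$ margins and a pointer to its parent. The new margin $\lambda_j$ is the maximum, over branches $\beta:j'\to j$, of
$$\lambda_{j'}+\gamma_k(\beta)-\gamma_k(\beta_k),$$
where $\lambda_{j'}$ is replaced by $\max(\lambda_{j'},0)$ if $j'=S_{k-1}$ and $\beta\ne\beta_k$. For a given parent and transmitted branch, this is a maximum of two quadratics in the new sample. Its superlevel sets are unions of at most four intervals, which can be measured with $Q$ and sampled with $Q^{-1}$.

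One step of a run thus costs $O(1)$ per possible parent, and one weight costs $O(M)$ per possible parent. By (7) and the Cauchy–Schwarz inequality, stage $k$ has expected cost $O(M(JNM\Lambda)^2)$. If $X_k=S_k$, each state takes parents from only two states, and the cost is $O(M^2(NM\Lambda)^2)$. Sum over $k$. The final evaluations of $g$ fit within these totals. ∎

Two more lemmas are needed. The first compares $\mathcal E_\eta$ with an actual error. The second selects $\tau$ without knowledge of the answer.

**Lemma 3.** Suppose that the metric is the log-likelihood and that, given the end states, all paths between them are equally likely. If $P_F$ is the frame error probability of the ML detector that knows the end states, then $P(\mathcal E_\eta)\le(1+e^\eta)P_F$.

*Proof.* Let $p_1\ge p_2$ be the two largest posterior probabilities. Given the observation, the probability that $\mathcal E_\eta$ occurs with a correct decision is $p_11\{p_1\le e^\eta p_2\}\le e^\eta(1-p_1)$. Take expectations and add $P_F=E(1-p_1)$. ∎

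**Lemma 4.** Let $p\in(0,1]$ and $C_1,c\ge1$. Suppose that for every $\tau\in(0,1)$ one can draw $Y_\tau\ge0$, at expected cost at most $C_2\ln^c(e/\tau)$, such that
$$|EY_\tau-p|\le\delta\tau/2,\qquad\operatorname{Var}Y_\tau\le C_1(p+\tau)^2.$$
Then a $\delta$-estimate of $p$ can be computed at expected cost $2^{O(c)}C_1C_2\delta^{-2}\ln^c(e/p)$.

*Proof.* For $r=3,4,\dots$, put $\tau_r=\exp(-2^r)$ and average $\lceil2^{c+6}C_1\rceil$ copies of $Y_{\tau_r}$. Stop when the average is at least $\sqrt{\tau_r}$. Then return the average of $\lceil80C_1/\delta^2\rceil$ fresh copies at that $\tau_r$.

If $\tau_r>p$, Markov's inequality bounds the stopping probability by $2\sqrt{\tau_r}$. These bounds sum to less than $0.04$. If we stop with $\tau_r\le p$, Chebyshev's inequality bounds the failure probability of the final average by $0.2$.

Once $4\sqrt{\tau_r}\le p$, Chebyshev's inequality also shows that a round fails to stop with probability at most $2^{-c-2}$. The cost bound grows by a factor at most $2^c$ per round, so the claim follows by summing a geometric series. ∎

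### D. Channels with a Fixed Filter

**Theorem 2.** For every channel with a fixed filter and every block length $N$, a $\delta$-estimate of $P_b$ can be computed at expected cost
$$O\big(N^4M^4\delta^{-2}\ln^2(e/P_b)\big).$$
The same holds for the BER of the bitwise MAP detector. For $P_F$, the factor $N^4$ improves to $N^3$.

*Proof.* Apply Theorem 1 to (2), with $\eta=0$ and $g=\theta(\bar a,\hat a)$. By Lemma 3 and (3),
$$\operatorname{Var}Y\le2P_b(2NP_b+\tau)\le4N(P_b+\tau)^2.$$
Lemma 4 applies with $C_1=4N$ and $c=2$. For $P_F$, take $g=1\{\hat a\ne\bar a\}$ and $C_1=4$.

For the MAP detector, let $\psi(\bar z)$ be its conditional BER, which the forward-backward recursion computes. Let $p_1(\bar z)$ be the posterior probability of $\hat a$. Optimality of the MAP detector gives $\psi\le1-p_1$. Hence $g=1\{\hat a\ne\bar a\}\,\psi/(1-p_1)$ is a score, and its mean is the MAP BER. This mean is at least $P_F/N$, because no detector has frame error probability below $P_F$. The same variance bound follows. ∎

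We next remove the block length. Extend (2) to a two-sided sequence of independent uniform bits. Call a time interval of length $D\ge\ell$ *merging* if the $M^2$ best paths between all choices of its two end states pass through a common trellis node. Such nodes are the usual means of defining an infinite Viterbi path; see [16].

**Theorem 3.** Let the filter be fixed, and suppose we are given $D$ such that an interval of length $D$ is merging with probability at least $1/2$. Then $P_b^\infty=\lim_{N\to\infty}P_b$ exists, and a $\delta$-estimate of it can be computed at expected cost
$$O\big(D^4M^4\delta^{-2}\ln^4(e/\delta)\ln^6(e/P_b^\infty)\big).$$

*Proof.* Every part of a best path is itself a best path. So if there is a merging interval on each side of a step, the decision at that step does not depend on anything beyond those intervals. Intervals of length $D$ whose starting points are $2D$ apart are independent. Thus the decisions converge almost surely as the end points recede. Their limit is a stationary path whose BER is $p=P_b^\infty$.

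Given $\tau$, put $r=\lceil\log_2(4/\delta\tau)\rceil$ and $N=4rD+1$. Consider a window of $N$ steps whose true end states are revealed to the detector. Let $g$ indicate an error in its central bit. There are $r$ independent intervals on each side of that bit, so $|Eg-p|\le2^{1-r}\le\delta\tau/2$.

If the limiting path is correct in bits $1-\ell,\dots,N$, then the window decision is correct. Lemma 3 therefore gives $P(\mathcal E_0)\le2(N+\ell)p\le4Np$. In particular $p>0$. By (5), an average of $N$ copies of $Y$ has variance at most $8(p+\tau)^2$. Its expected cost is $O(N^4M^4\Lambda^2)$, where $N=O(D\Lambda\ln(e/\delta))$. Apply Lemma 4 with $c=6$. ∎

The hypothesis on $D$ concerns a frequent event, so a suitable value can be sought by ordinary simulation.

### E. Fixed Filter and Fixed Variance

**Theorem 4.** If both $\bar b$ and $\sigma$ are fixed, a $\delta$-estimate of $P_b$ can be computed at expected cost $O(N^6M^4\delta^{-4})$, whatever the SNR.

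*Proof.* Scale so that $\sigma=1$. Let $d_{\bar a\bar a'}$ be the Euclidean distance between the mean vectors of two blocks in (2). Its minimum $d$ over distinct blocks is found by a shortest path computation on the pairwise state diagram. Let $C$ be a large absolute constant. If $d^2<CN/\delta$, then (3), (4) and $\Omega=2Q(d/2)$ give $\ln(e/P_b)=O(N/\delta)$, and Theorem 2 applies.

Suppose that $d^2\ge CN/\delta$. Consider the union bound and its classical flowgraph form [3]:
$$\mathcal U=\sum_{\bar a\ne\bar a'}P(\bar a)\theta(\bar a,\bar a')Q(d_{\bar a\bar a'}/2),\qquad \mathcal T=Q(d/2)\sum_{\bar a\ne\bar a'}P(\bar a)\theta(\bar a,\bar a')e^{-s},$$
where $s=(d_{\bar a\bar a'}^2-d^2)/8$. The pairwise diagram gives $\mathcal T$ at cost $O(NM^2)$. We show that $\mathcal T$ is accurate enough.

The function $Q(x)e^{x^2/2}$ decreases and $xQ(x)e^{x^2/2}$ increases. The ratio of a term of $\mathcal U$ to the corresponding term of $\mathcal T$ therefore lies between $d/d_{\bar a\bar a'}\ge1-8s/d^2$ and $1$. Normalize the terms of $\mathcal T$ to a probability distribution on pairs. Under it $Ee^s\le N4^N$, so $Es\le3N$ by Jensen's inequality. Hence
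$$1-24N/d^2\le\mathcal U/\mathcal T\le1.$$

Next, let two competitors have mean vectors at displacements $v,v'$ from the transmitted one, and put $t=|v|^2+|v'|^2\ge2d^2$. If both are at least as likely as the transmitted block, then $\langle w,v+v'\rangle\ge t/2$. Since $|v-v'|\ge d$, we have $|v+v'|^2\le2t-d^2$. This event thus has probability at most
$$\exp\Big(-\frac{t^2}{8(2t-d^2)}\Big)\le e^{-d^2/6}.$$
When exactly one competitor beats the transmitted block, it is the decision. It follows that $0\le\mathcal U-P_b\le4^Ne^{-d^2/6}$. On the other hand,
$$\mathcal U\ge2^{-N}Q(d/2)/N\ge2^{-N}e^{-d^2/7}/N.$$
For large $C$, these estimates give $P_b\le\mathcal T\le(1+\delta)P_b$. ∎

### F. Data Dependent Filters

A data dependent filter cannot be inverted as in (2), since the future then depends on the real vector $z_{k-L+1}^k$. We sample from an auxiliary channel in which this vector is quantized, and correct by a likelihood ratio.

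Scale so that $\sigma\ge1$. An *amplitude bound* is a number $A\ge2$ that bounds $|y|$, $\sigma$, $\|\bar b\|_1$, and the standard deviation of every $n_k$ given any block. For example, if $\|\bar b\|_1\le\rho<1$ for all patterns, these standard deviations are at most $\max\sigma/(1-\rho)$.

**Theorem 5.** For every channel with $L\ge1$ and a given amplitude bound $A$, a $\delta$-estimate of $P_b$ can be computed at expected cost
$$\delta^{-2}M^5\Big(NA\ln\frac e{\delta P_b}\Big)^{O(L)}.$$

*Proof.* Given $\tau$, put
$$B=A\big(2+\sqrt{2\ln(4N/\delta\tau)}\big),\qquad\Delta=\frac1{3NA^2B}.$$
Then $\sum_kP(|z_k|>B-1)\le\delta\tau/2$. Divide $[-B,B]$ into $\lceil2B/\Delta\rceil$ equal cells, and let $[z]$ be the nearest cell midpoint. The auxiliary channel is (1) with $z_{k-L}^{k-1}$ replaced by $[z_{k-L}^{k-1}]$. We mark its quantities with primes. With its own log-likelihood as metric, it is a Gaussian trellis system with
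$$X_k=(S_k,[z_{k-L+1}^k]),\qquad J=M\lceil2B/\Delta\rceil^L.$$

Let $\mathcal B=\{\max_k|z_k|\le B\}$. On $\mathcal B$, the prediction residuals of both channels are at most $3AB$ in absolute value, and they differ by at most $A\Delta$. The log densities of a step thus differ by at most $1/N$. So for every block,
$$e^{-1}\le f(\bar z|\bar a)/f'(\bar z|\bar a)\le e\quad\text{on }\mathcal B, \tag{8}$$
and the same holds for prefixes.

At the first exit from $[-B,B]$, the two conditional means differ by at most one. Hence
$$P'(\mathcal B^c)\le e\sum_kP(|z_k|>B-1)\le2\tau.$$
Using the original detector on the auxiliary channel shows that $P_F'\le eP_F+2\tau$. Lemma 3 and (3) now give $P'(\mathcal E_2)=O(NP_b+\tau)$.

Let $\hat a(\bar z)$ remain the decision of the original detector, and put
$$g=e^{-1}\,1_{\mathcal B}\;\theta(\bar a,\hat a(\bar z))\,\frac{f(\bar z|\bar a)}{f'(\bar z|\bar a)}.$$
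By (8), $0\le g\le1_{\mathcal E_2}$. Also $|eE'g-P_b|\le P(\mathcal B^c)\le\delta\tau/2$. By Theorem 1, $eY$ has variance $O(N)(P_b+\tau)^2$ and expected cost $O(N^3M^3J^2\Lambda^2)$. Apply Lemma 4 with $c=2L+2$. ∎

## IV. Lower Bounds on the Cost

### A. Channels with Prescribed Error Events

Both lower bounds use a time-invariant channel in which only selected pairs of blocks can be confused.

Let $s$ be a bit, called the *side*, and let $x=(x_1,\dots,x_n)$ be a list of $q$-bit labels. The word $c(s,x)$ consists of $n+4$ segments of a common length $\Gamma$: two dummy segments, $n$ proper segments, and two more dummy segments. A segment starts with $110$. It then lists its index, its label and the side, with a $0$ after every bit, and may end with padding zeros. The $i$th proper segment has label $x_i$. In dummy segments, the label and the side are replaced by zeros. Set $I=2\Gamma$ and $N=(n+4)\Gamma+\ell$, so that $c(s,x)$ is a block.

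The string $11$ occurs only at the start of a segment. Any $I$ consecutive bits of $c(s,x)$ contain a whole segment, and so determine their own position.

Call a position *active* if its pattern contains a side bit of a proper segment. The active positions form an interval. An active pattern determines its position and $s$. Its *partner* is obtained by flipping those side bits. Partition all patterns into classes, namely the pairs of partners and the remaining singletons. Two distinct blocks are *confusable* if their patterns lie in the same class at every time.

**Lemma 5.** The blocks $c(0,x)$ and $c(1,x)$ are confusable. Conversely, starting at their first difference, any two confusable blocks run through all the active patterns of $c(0,x)$ and $c(1,x)$, for some $x$.

*Proof.* The first claim follows from the definitions. For the second, the patterns at the first difference disagree only in their last bit. They must therefore be partners at the first active position.

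Suppose the current patterns are partners at an active position other than the last. Their last $I$ bits then differ. The block has not ended, since it ends in $\ell\ge I$ zeros. The next patterns also differ, so they are partners. Their first $I$ bits force the next position and the same sides. Induction reaches the last active position, and the labels read on the way define $x$. ∎

Number the classes, and let $y$ be $H$ times the class number plus an *offset* in $[0,H/2]$. Unless specified otherwise, the offset is $0$, $\sigma=1$ and $\bar b=0$. We subtract the common class term when comparing confusable blocks.

Suppose that a statistic is Gaussian under two blocks, with means at least $\mu$ apart and variances at most $G^2$. A threshold test shows that the overlap is at most
$$2Q(\mu/2G)\le e^{-\mu^2/8G^2}. \tag{9}$$
For blocks that are not confusable, this applies to some $z_k$ with $\mu=H/2$.

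### B. Data Dependent Variance

**Theorem 6.** Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm computes a $\frac12$-estimate of $P_b$ in expected time polynomial in $M$, $N$ and the description length of the channel. This holds even for $L=0$ and $\sigma^2\in\{1,3\}$.

*Proof.* We reduce from the NP-complete problem PARTITION [17]. It asks whether positive integers $t_1,\dots,t_n$, with sum $t$, can be split into two groups of equal sum.

Choose positive rationals $\Delta_i$ with $\sum_i|\Delta_i^2-t_i|\le\varepsilon=1/(1000t)$. Use $q=1$ and $\Gamma=O(\log n)$, so that $M$ and $N$ are polynomial in $n$. Let $K$ be a positive integer and $H=10Kt$. At the last position of proper segment $i$, set the offset to $sK\Delta_i$. Set the variance there to $1$ if $s=x_i$, and to $3$ otherwise. Put
$$Z_0=\sum_{x_i=0}\Delta_i^2,\qquad Z_1=\sum_{x_i=1}\Delta_i^2,\qquad Z=Z_0+Z_1,\qquad\alpha=\frac{Z_0-Z_1}Z.$$
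Let $f_0,f_1$ be the densities of these $n$ samples on the two sides.

Suppose that $x$ describes an equal split, so that $|Z_0-Z_1|\le\varepsilon$. In each coordinate, take the point one quarter of the way from the mean with variance $1$ to the mean with variance $3$. On the unit cube centered at this point,
$$-\ln f_0\le K^2\frac{Z_0+3Z_1}{32}+O(Kt),\qquad-\ln f_1\le K^2\frac{3Z_0+Z_1}{32}+O(Kt).$$
All other samples have the same law on both sides. Hence
$$-\ln\Omega\le K^2\Big(\frac t{16}+\frac1{10^4t}\Big)+O(Kt). \tag{10}$$

Suppose instead that no equal split exists. Then $|Z_0-Z_1|\ge1-\varepsilon$ for every $x$. The overlap of $f_0$ and $f_1$ is at most $\int f_0^{1-\rho}f_1^\rho$ for any $\rho\in[0,1]$. A coordinate with variances $\sigma_0^2,\sigma_1^2$ contributes a factor of at most
$$\exp\Big(-\frac{\rho(1-\rho)K^2\Delta_i^2}{2(\rho\sigma_0^2+(1-\rho)\sigma_1^2)}\Big). \tag{11}$$
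Take $\rho=(1+v)/2$ with $v=\alpha/4$. The total exponent, divided by $K^2$, is
$$\frac{1-v^2}8\Big(\frac{Z_0}{2-v}+\frac{Z_1}{2+v}\Big)\ge\frac Z{16}\Big(1-\frac{\alpha^2}{16}\Big)\Big(1+\frac{\alpha^2}8\Big)\ge\frac Z{16}+\frac{(Z_0-Z_1)^2}{320Z}.$$
Discarding samples can only increase an overlap, so by Lemma 5 this bound covers every confusable pair. By (9), the other pairs have overlap at most $e^{-K^2t^2}$. Thus
$$-\ln\Omega\ge K^2\Big(\frac t{16}+\frac1{400t}\Big). \tag{12}$$

Take $K=CNt^2$ with a large constant $C$. This number has polynomially many bits. By (3) and (4), a $\frac12$-estimate of $P_b$ distinguishes (10) from (12). ∎

*Remark.* The hardness arises because a single $\rho$ must serve a whole error event. In the arXiv version of [5], the pairwise error bound is optimized over a separate $\rho_k$ on each branch. That step is not valid in general. Separate optimization of (11) gives the exponent $K^2Z/(2(1+\sqrt3)^2)>K^2Z/15$ for both pairwise error probabilities. Their sum, however, is at least the overlap, which for $Z_0=Z_1$ is at least $\exp(-K^2Z/16-O(Kt))$. The bound of [5] is valid with a common $\rho$.

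### C. Data Dependent Filters

**Theorem 7.** Let $\mathcal N$ be the product of $M$, $N$, $A$, $\ln(e/P_b)$ and the description length of the channel. Suppose that, for some computable function $\phi$, a $\frac12$-estimate of $P_b$ can be computed for the channels of Theorem 5 in expected time $\phi(L)\mathcal N^{o(L)}$. Then the randomized exponential time hypothesis fails.

*Proof.* By [18], deciding whether a graph on $V$ vertices has an $r$-clique in time $\phi'(r)V^{o(r)}$ gives a subexponential algorithm for 3-SAT. The reduction also applies to bounded-error algorithms. We construct such a clique algorithm. Number the vertices $1,\dots,V$, and assume that the graph has an edge.

Put $L=r+1$, and use one proper segment for each pair $i<i'$ in $\{1,\dots,r\}$. Its label has $2\lceil\log_2V\rceil$ bits and is decoded, by a fixed surjection, into an ordered pair $(v,v')$ of adjacent vertices. End every segment with $3L$ zeros. Let $K=N^2$ and $H=2N^2KV$.

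Number the active positions from $0$. Those congruent to $i$ modulo $L$, for $1\le i\le r$, form *register* $i$. At the first position of a register, set $\sigma=KV$. At its later positions, choose the filter so that $n_k=n_{k-L}+w_k$.

In the segment for $(i,i')$, the last two positions whose numbers are multiples of $L$ *test* register $i$ against $v$ and register $i'$ against $v'$. A test against $v$ is defined as follows.

- On side $0$, the filter copies the latest sample of the register, and the offset is $0$.
- On side $1$, the filter is zero, and the offset is $Kv$.

These choices are functions of the pattern. Every filter is zero or a coordinate vector, so each $n_k$ has variance at most $NK^2V^2$ under any block. By (9), blocks that are not confusable have overlap at most $e^{-N^3/8}$.

Suppose that $v_1,\dots,v_r$ form a clique, and let $x$ list its edges. Consider the output that equals $Kv_i$ on register $i$ and on its tests, and equals $0$ elsewhere. On the unit cube centered there, every prediction residual divided by its $\sigma$ is at most $2$ in absolute value, on both sides. Hence $\Omega\ge e^{-3N}(KV)^{-r}=e^{-O(N\ln N)}$.

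Suppose that there is no clique. For every $x$, some register is then tested against two different vertices. The difference of these two test samples has mean $0$ on side $0$, and mean at least $K$ in absolute value on side $1$. Its variance is at most $N$ on both sides. Lemma 5 and (9) give $\Omega\le e^{-N^3/8}$.

By (3) and (4), an estimate of $P_b$ separates the two cases. Since $\Gamma=O(r+\log V)$, the quantities $M$, $N$, $A$ and the description length are all $2^{O(r)}V^{O(1)}$. So is $\ln(e/P_b)$, because every likelihood is at least $e^{-O(NA^4)}$ on the unit cube at the origin. The running time is therefore $\phi'(r)V^{o(r)}$. ∎

## V. Conclusions and Future Work

For Gauss-Markov channels with a fixed filter, the BER of the Viterbi detector can be estimated to any relative accuracy, at any SNR, at a cost polynomial in the trellis size, the block length, $1/\delta$ and $\ln(1/P_b)$. Under standard complexity assumptions, each kind of data dependence has its own cost. A data dependent variance forces a dependence on $\ln(1/P_b)$, and a data dependent filter forces the filter order into the exponent. The variance bound of Theorem 1 needs neither Gaussian noise nor a matched metric, so it also applies to convolutional codes and trellis coded modulation.

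The algorithms are randomized, and we have not tested them numerically or optimized the degrees of the polynomials. We do not know whether a deterministic algorithm of polynomial cost exists. It also remains open whether the merging depth in Theorem 3 can be eliminated for linear ISI channels.

## Appendix

Let $y$, $\bar b$ and $\sigma^2$ be rational. We show that Theorems 2–5 hold with an expected number of bit operations polynomial in the stated cost and the description length. Run their constructions with $\delta/2$ in place of $\delta$, which leaves room for an extra bias $\delta\tau/4$ in Lemma 4. Let $\kappa$ be a sufficiently large polynomial in the description length, $N$ and $\ln(e/\delta\tau)$.

*Samples and metrics.* Clip each sample at $\pm2^{\kappa/4}$ and round it to a rational grid of spacing about $2^{-\kappa}$. In Theorem 5, round $B$ up to an integer and let the grid refine the cells. Round each $\ln\sigma$ to $\kappa$ binary places. The probability of clipping is negligible compared with $\delta\tau$. Without clipping, each path metric changes by at most $2^{-\kappa/2}$. The rounded event $\mathcal E_\eta$ then implies the original event $\mathcal E_{\eta+1}$, to which Lemma 3 applies.

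*Decisions.* Given the transmitted block, the log-likelihood ratio of two blocks is a polynomial $\Psi$ of degree at most two in the innovations $\sigma w_k$. If $\Psi$ is constant, the two blocks have identical conditional densities at every step, and they tie both before and after rounding. Otherwise its nonconstant coefficients are rationals of polynomial length, so $\|\Psi\|_2\ge2^{-\kappa/4}$.

The Carbery–Wright inequality [19] states that $P(|\Psi|\le\epsilon\|\Psi\|_2)=O(\sqrt\epsilon)$ for such polynomials. A union bound shows that rounding changes the decision with probability $O(4^N2^{-\kappa/8})$. When the decision is unchanged, each score, capped at one, changes by a relative amount $O(2^{-\kappa/2})$.

*Distribution functions.* Evaluate each distribution function on the grid to within $2^{-3\kappa}$, add $2^{1-3\kappa}$ times the index of the grid point, and normalize. This defines a monotone rational distribution function, at total variation distance $O(2^{-\kappa})$ from the exact one. Level sets can now be located and sampled exactly by bisection.

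*Weights.* Round each weight independently to an adjacent power of two, preserving its mean. This at most doubles the covariance bound in (6), which is offset by using $2N$ runs and weights $1/(2Nh)$. Weights are then at least $\tau/(4NM)$. Abandon a pass, returning zero, if its total weight ever exceeds $2^\kappa$. This has probability at most $N2^{-\kappa}$, so by the Cauchy–Schwarz inequality it changes the mean by $O(\sqrt N2^{-\kappa/2})$. It does not increase the second moment.

All numbers now have polynomial length, and the hypotheses of Lemma 4 hold with $C_1$ increased by a constant factor. Finally, $\mathcal T$ in Theorem 4 is a sum of products of positive numbers, and can be evaluated in floating point with exponents of polynomial length.
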